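# Dynamic Pricing and Learning under Word of Mouth on an Unknown Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices a new product over one season in a market of $m$ customers who influence one another. Agrawal, Yin and Zeevi showed that the regret is of order $m^{2/3}$, up to logarithms, when the market follows the two-parameter Bass model. We remove the parametric model. Each customer has a hidden state, occasionally consults a few peers in an unknown network, and then updates her state and decides whether to buy by her own unknown rule, which is Lipschitz in the price. The seller posts one price to everyone and sees only total sales.

We prove that the minimax regret, against a policy that knows the market and sees every hidden state, is
$$m\exp\big(-\Theta(\sqrt{\log m})\big),$$
provided that each customer's share of influence is polynomially small. The lower bound already holds for disjoint unions of classical Bass markets. We also characterize the networks on which sublinear regret is possible: they are exactly those in which every customer's share of influence vanishes.

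## 1 Introduction

**Background and motivation.** When demand spreads by word of mouth, today's price changes tomorrow's market. Learning is then difficult, because a launch happens once and the market does not return to its earlier states. Agrawal, Yin and Zeevi [1] studied this problem under the stochastic Bass model [3]. There, sales occur at rate
$$m e^{-p}(\alpha+\beta x)(1-x) \tag{1}$$
when the price is $p$ and a fraction $x$ of the market has adopted. For known $m$ and unknown $(\alpha,\beta)$, they proved an $\tilde O(m^{2/3})$ regret bound, and an $\Omega(m^{2/3})$ lower bound under mild restrictions on the algorithm. They identified a fixed horizon and a large market as the hard regime, and proposed the study of other stateful demand models.

Their seller can predict the end of the season from its beginning because two numbers determine everything. Real customers differ in whom they listen to, what they remember and how they respond to prices. We ask whether learning is still possible when none of this is known.

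**The proposed model and main problem studied.** We keep only the mechanism behind (1): customers reconsider at random times and consult a bounded number of peers when they do. The network, the states and the individual decision rules are unknown. The number of unknowns can therefore far exceed the number of sales.

**Main contributions.** Let $\rho_n$ be the largest probability that a walk of a given length, at most $n$, ends at a given customer. The walk starts at a random customer and follows consultation links.

1. *The minimax rate.* If $\rho_n\le m^{-\kappa}$ for $n=\lceil\sqrt{\log m}\,\rceil$, one algorithm has regret at most $Cm\exp(-c\sqrt{\kappa\log m})$ (Theorem 4.1). This covers every undirected network of maximum degree at most $m^{1-\kappa}$. No algorithm can guarantee less than $m\exp(-C\sqrt{\log m})$ (Theorem 5.1).
2. *The learnable networks.* Along a sequence of networks, regret $o(m)$ is achievable uniformly over customer rules if and only if $\rho_n\to0$ for every fixed $n$ (Corollary 5.1).
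3. *Hidden Bass segments.* With $K$ segments that each follow (1), the regret is $\Omega(m^{1-1/(8K-3)})$ (Theorem 5.3). Thus an unknown market size alone forces regret $\Omega(m^{4/5})$. About $\sqrt{\log m}$ segments are as hard as the whole class, up to the constant in the exponent.

**Other Related Work.** Zhang, Ahn and Uichanco [18] also study learning in a parametric Bass model; see [1] for a comparison. Baek et al. [2] bound the number of observations needed to estimate market size. Cui, Jia and Lavastida [7] learn to price to a pool of customers who do not interact. Zou, Li and Zheng [19] treat an observed finite state under a coverage condition. Bracale and Michailidis [5] learn to price in network equilibria. Fibich and Golan [8] optimize promotions in the Bass model on a known network. Shirani and Bayati [13] estimate treatment effects on unknown networks by randomizing individual treatments, which our seller cannot do. We know of no earlier sublinear regret bound from a single launch, even for the Bass model on a general unknown network.

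Our proofs borrow several ideas. The backward expansion is a controlled form of the Wild–McKean expansion [17, 12], and the derivatives we estimate are Fliess coefficients [9]. It is known that suitable inputs identify analytic systems in the absence of noise [16, 15, 4]. We need a quantitative version for a noisy system of unbounded dimension. We also use Smolyak's sparse grids [14] and moment matching [11]. The condition on $\rho_n$ is a finite-step analogue of the wise-crowd condition of Golub and Jackson [10].

## 2 Problem formulation and preliminaries

**The stochastic model and problem primitives.** Fix a horizon $T>0$, an integer $r\ge1$, a constant $L>0$, and a compact price set $\mathcal P\subset[0,\infty)$ with maximum $\bar p>0$. Each customer $i\in[m]$ has a state in a finite set $\mathcal S$ of any size. The configuration $X_t\in\mathcal S^m$ starts at an arbitrary $x^0$.

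Customers have independent Poisson clocks, and time is measured so that these have rate one. When the clock of $i$ rings, she draws a tuple of peers $J\in[m]^r$ from a distribution $W_i$. She then draws her new state and a binary purchase decision from a distribution $\Gamma_i(\cdot\mid p,J,x_i,x_J)$. Here $p$ is the posted price and $x$ is the current configuration. A purchase earns the seller $p$.

**Assumption 1.** Each rule $\Gamma_i$ is $L$-Lipschitz in $p$ in total variation.

For a finite price menu this is automatic, with $L$ the reciprocal of the smallest gap. A *market* is a choice of $\mathcal S$, $x^0$, $(W_i)$ and $(\Gamma_i)$ satisfying Assumption 1.

To recover (1) with $\alpha+\beta\le1$, let a non-adopter consult one uniformly random peer and buy with probability $e^{-p}(\alpha+\beta\mathbf 1\{\text{the peer has adopted}\})$. The model also allows individual price sensitivities, negative word of mouth, thresholds on the number of consulted adopters, memory of past prices and repeat purchases.

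The *network* $(W_i)$ defines a stochastic matrix $P_{ij}=\frac1r\mathbb E_{J\sim W_i}\#\{l:J_l=j\}$. Put
$$\rho_n=\max_{0\le \ell\le n}\ \max_j\ \frac1m\sum_i(P^\ell)_{ij}\ \ge\ \frac1m .$$
If $P$ is doubly stochastic, then $\rho_n=1/m$. If $P$ is the random walk on an undirected graph without isolated vertices, then $\rho_n\le d_{\max}/m$, because the degree vector is invariant and dominates the all-ones vector.

An *algorithm* chooses $p_t\in\mathcal P$ using its own randomness and the times of sales before $t$. A *policy* may in addition know the market and see its entire past, including all states and random draws. Let $\mathrm{Rev}$ be the revenue over $[0,T]$, and let $V^{\rm stoch}$ be the supremum of $\mathbb E\,\mathrm{Rev}$ over policies. The regret of an algorithm is
$$\mathrm{Regret}=V^{\rm stoch}-\mathbb E\,\mathrm{Rev}.$$

**Revenue under a deterministic model.** Let $m\lambda_q(x)$ be the sales rate at price $q$ in configuration $x$. Let $\mathcal L_q$ be the generator of $X$ at the constant price $q$, and put $b_n=1+rn$. A *word* is a nonempty sequence $w=(q_1,\dots,q_n)$ of prices, and $qw$ is $w$ with $q$ prepended. Define the *response coefficients* recursively by
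$$\lambda_{qw}=\lambda_w+b_{|w|}^{-1}\mathcal L_q\lambda_w,\qquad\text{so that}\qquad \mathcal L_q\lambda_w=b_{|w|}(\lambda_{qw}-\lambda_w). \tag{2}$$

**Lemma 2.1.** *In every market, $0\le\lambda_w\le1$ for every word $w$.*

Informally, $\lambda_w$ is the probability of a purchase at price $q_n$, given that the earlier decisions that could affect it were made at prices $q_1,\dots,q_{n-1}$.

For a measurable price path $u$, form a random word $w(t,u)$ as follows. Start at time $t$ with the word $(u_t)$ and move backward to time $0$. While the word has length $n$, prepend the price $u_s$ of the current time $s$ at rate $b_n$. Define
$$y_k(t,u)=\mathbb E\big[\lambda_{w(t,u)}(x^0)\,\mathbf 1\{|w(t,u)|\le k\}\big],\qquad R_k(u)=\int_0^T u_t\,y_k(t,u)\,dt, \tag{3}$$
where the expectation is over the word only. The law of the word is the same in every market. Only the numbers $\lambda_w(x^0)$ are unknown.

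**Pseudo-Regret.** As in [1], we compete with a deterministic benchmark, here $V_k^{\rm det}=m\sup_uR_k(u)$. The pseudo-regret is $V_k^{\rm det}-\mathbb E\,\mathrm{Rev}$. Put $\gamma=e^{-(1+r)T}$.

**Lemma 2.2 (The deterministic model tracks every policy).** *For every $k\ge1$ and every policy, with realized price path $p$, there is a random variable $\xi_k\ge0$ with $\mathbb E\xi_k\le C^k\sqrt{\rho_k}$ such that*
$$|\lambda_{p_t}(X_t)-y_k(t,p)|\le \xi_k+(1-e^{-(1+r)t})^k\qquad\text{for all }t\le T. \tag{4}$$
*Consequently, $|\mathbb E\,\mathrm{Rev}-m\mathbb ER_k(p)|$ and $|V^{\rm stoch}-V_k^{\rm det}|$ are both at most $m\bar pT(C^k\sqrt{\rho_k}+e^{-\gamma k})$.*

Both lemmas are proved in Appendix A.

**Notation conventions.** Positive constants $c,C$ depend only on $T,r,L,\mathcal P$ and may change from line to line. For a multi-index $\ell$ of nonnegative integers, $|\ell|$ is the sum of its entries.

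## 3 Algorithm Description

**Algorithm outline.** The algorithm takes an integer depth $k\ge1$. It opens with a short, fixed schedule of prices, from which it estimates the response coefficients of length at most $k$. It then follows a nearly optimal path for the estimated deterministic model. Below, $A\ge1$ is a sufficiently large constant depending only on $T,r,L,\mathcal P$.

> **Algorithm 1**
> 1. Set $h=e^{-Ak}$. Post the probes $\Pi_w$, $w\in\mathcal W$, one after another, in slots of length $h$.
> 2. Compute the estimates $\tilde\lambda_w$ from (7), (8) and (9).
> 3. Define $\hat R$ by (3), with $\tilde\lambda_w$ in place of $\lambda_w(x^0)$. Choose a path $\hat u$ with $m\hat R(\hat u)\ge\sup_u m\hat R(u)-1$.
> 4. Post $\hat u_t$ at each remaining time $t$.

**Estimation and price computation details.** We first choose the words to measure. For $j\ge0$, divide $[0,\bar p]$ into $2^j$ equal dyadic cells. Fix one point of $\mathcal P$ in each cell that meets $\mathcal P$, and let $[q]_j$ be the point in the cell of $q$. For a word $w$ of length $n$ and a multi-index $\ell$, write $[w]_\ell=([q_1]_{\ell_1},\dots,[q_n]_{\ell_n})$. Set
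$$\Lambda=\max(1,4L\bar p),\qquad H=\lceil 2k\log_2(16\Lambda)\rceil,\qquad \mathcal W=\{[w]_\ell:\ |w|\le k,\ |\ell|\le H\}.\tag{5}$$
For each length there are at most $2^{H+k}$ multi-indices with $|\ell|\le H$. Hence $|\mathcal W|\le k2^{2H+k}\le C^k$. Every nonempty subsequence of a word in $\mathcal W$ is again in $\mathcal W$.

A *probe* is a sequence of slots, each with a price and a weight. The probe $\Pi_{(q)}$ is one slot with price $q$ and weight $1$. If $\Pi_w$ has weight vector $\omega$, then
$$\Pi_{qw}=\Pi_w\,\Pi_w\,q\,\Pi_w,\qquad\text{with weights }(\omega,\,-2\omega,\,0,\,\omega).\tag{6}$$
The probe for a word of length $n$ has fewer than $3^n$ slots and total absolute weight $4^{n-1}$. So the total number of slots is $N\le C^k$, with $C$ independent of $A$. We take $A$ large enough that $Nh\le\min(T,4^{-k})$.

Let $Y_s$ be the number of sales in slot $s$, divided by $mh$. For $w=(q_1,\dots,q_n)\in\mathcal W$, we estimate
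$$\theta_w=\mathcal L_{q_1}\cdots\mathcal L_{q_{n-1}}\lambda_{q_n}(x^0)\qquad\text{by}\qquad\hat\theta_w=h^{1-n}\sum_{s\in\Pi_w}\omega_sY_s. \tag{7}$$
Let $w_E$ be the subsequence of $w$ in positions $E\cup\{n\}$, and put
$$\hat\lambda_w=\sum_{E\subseteq[n-1]}\hat\theta_{w_E}\prod_{j\in E}b_{n-j}^{-1}. \tag{8}$$
By (2), this formula gives exactly $\lambda_w(x^0)$ if $\theta$ replaces $\hat\theta$. Finally, for any word of length $n\le k$, put
$$\tilde\lambda_w=\sum_{|\ell|\le H}\ \sum_{e\in\{0,1\}^n,\ e\le\ell}(-1)^{|e|}\,\hat\lambda_{[w]_{\ell-e}}. \tag{9}$$
The function $m\hat R$ depends only on the raw sales counts. Thus $m$ is needed only to choose $k$.

## 4 Regret Upper Bound

**Theorem 4.1 (Regret upper bound).** *For every $k\ge1$ and every market with $\rho_{2k}\le e^{-4Ak^2}$, Algorithm 1 satisfies*
$$\mathrm{Regret}\le Cme^{-\gamma k}.$$
*In particular, if $0<\kappa\le1$ and $\rho_{\lceil\sqrt{\log m}\rceil}\le m^{-\kappa}$, then the choice $k=\lfloor\sqrt{\kappa\log m/(4A)}\rfloor$ gives*
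$$\mathrm{Regret}\le Cm\exp\big(-c\sqrt{\kappa\log m}\big).$$

If this choice is $k=0$, any fixed price satisfies the bound.

**Proof Intuition.** A purchase is unlikely to depend on more than $k$ earlier decisions, so words of length at most $k$ determine revenue up to $Cme^{-\gamma k}$. The difficulty is to measure one coefficient without resetting the market. In (6), the first two copies of $\Pi_w$ reveal how much the probe disturbs its own reading. The last two reveal that disturbance plus the effect of the extra slot at price $q$. Subtracting isolates the effect of $q$.

There are only $C^k$ slots, so a slot length $h=e^{-Ak}$ makes the higher-order effects negligible. The weakest signal then has size $e^{-O(k^2)}$. It exceeds the sampling noise for $k$ up to order $\sqrt{\log m}$.

**Proof Outline.** Assume $\rho_{2k}\le h^{4k}$, as in the theorem, and write $B_n=b_1\cdots b_{n-1}$. The constants in the first two lemmas do not depend on $A$. All proofs are in Appendix B.

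**Step 1 (Bounding the estimation errors).**

**Lemma 4.1.** *For $w\in\mathcal W$, $|\mathbb E\hat\theta_w-\theta_w|\le B_{|w|}C^kh$.*

**Lemma 4.2.** *For $w\in\mathcal W$, $\mathbb E|\hat\theta_w-\mathbb E\hat\theta_w|\le 6\cdot4^kh$.*

**Step 2 (Passing from the grid to all prices).**

**Lemma 4.3.** $\mathbb E\sup_{|w|\le k}|\tilde\lambda_w-\lambda_w(x^0)|\le2\cdot4^{-k}$.

**Step 3 (Bounding the lasting effect of exploration).**

**Lemma 4.4.** *If $u$ and $u'$ agree after time $\varepsilon$, then $|R_k(u)-R_k(u')|\le\bar p(1+Tb_k)\varepsilon$.*

**Step 4 (Combining the bounds).** By Lemmas 4.3 and 4.4, the posted path nearly maximizes $R_k$. Lemma 2.2 turns this into a regret bound.

## 5 Regret Lower Bound

In this section we assume that $\mathcal P$ contains at least two positive prices. Algorithms may change the price at any time.

**Theorem 5.1 (Regret lower bound).** *For all large $m$ there are two markets on the same network, with $\rho_n=1/m$ for all $n$, such that every algorithm has regret at least $m\exp(-C\sqrt{\log m})$ in one of them.*

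**Theorem 5.2 (A prominent customer prevents learning).** *For each $n$ there is $c_n>0$, depending only on $n,T,L,\mathcal P$, with the following property. Every network carries two markets such that every algorithm has regret at least $c_nm\rho_n-C$ in one of them.*

**Theorem 5.3 (Hidden Bass segments).** *Suppose $[1,2]\subseteq\mathcal P$ and $L\ge1$. For $1\le K\le m$ there are two markets such that every algorithm has regret at least*
$$c^K m^{1-1/(8K-3)}-C\sqrt{Km}$$
*in one of them. Each market consists of at most $K$ disjoint segments that follow (1), each with its own size and parameters, together with customers who never buy. Both have $\rho_n=1/m$ for all $n$.*

**Lower bound implications.** Theorems 4.1 and 5.1 give the minimax rate $m\exp(-\Theta(\sqrt{\log m}))$ for each fixed $\kappa\in(0,1]$. Taking $K=\lceil\sqrt{\log m}\rceil$ in Theorem 5.3 gives the same lower bound with ordinary Bass customers.

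**Corollary 5.1.** *Fix a sequence of networks with $m\to\infty$. There are algorithms with regret $o(m)$, uniformly over all markets on these networks, if and only if $\rho_n\to0$ for every fixed $n$.*

*Proof.* If every $\rho_n\to0$, let $k\to\infty$ slowly enough that $\rho_{2k}\le e^{-4Ak^2}$, and apply Theorem 4.1. Otherwise apply Theorem 5.2 along a subsequence. ∎

**Proof Intuition.** As in [1], the seller must set early prices before the information needed to set them arrives. We hide this information in an effect of order $k$. The effect is invisible until a time $m^{-\Theta(1/k)}$, but it has size $c^k$ by the end of the season. The loss is therefore $c^km^{1-\Theta(1/k)}$, which is largest for $k$ of order $\sqrt{\log m}$.

**Proof Outline.** The details are in Appendix C.

**Step 1.** A *rumor* on a network is a collection of finite-state update rules that ignore the price and mark at most one ring of each customer as her decision time $\sigma_i$. We set $\sigma_i=\infty$ if no ring is marked. Let $t_i$ be her first ring, let $\tau=\min_i\sigma_i$, and let
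$$Z=\#\{i:\ t_i<\tau,\ \sigma_i\le T\}.$$

**Lemma 5.1.** *For every rumor there are two markets on its network such that every algorithm has regret at least $c\,\mathbb EZ-\bar p$ in one of them.*

**Step 2.** We construct rumors with large $\mathbb EZ$. This proves Theorems 5.1 and 5.2.

**Step 3.** We construct two Bass mixtures whose adoption curves agree to high order at the launch, but whose optimal selling rates differ.

**Step 4.** A testing argument for these mixtures proves Theorem 5.3.

## 6 Conclusions

A seller can earn the optimal revenue up to $o(m)$ in a single launch without a parametric demand model, provided that no individual has a substantial share of influence. The best regret per customer then tends to zero faster than every power of $1/\log m$ and more slowly than every power of $1/m$.

These results concern information, and they are asymptotic. The constants in the two exponents do not match, and the constant in the upper bound's exponent decays exponentially with $T$. We have also not given an efficient method for the maximization in Algorithm 1.

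## A Proof of Lemma 2.1 and Lemma 2.2

### A.1 A representation of the response coefficients

For a function $f$ on $\mathcal S^m$, let $Q_{i,J,q}f(x)$ be the expected value of $f$ after customer $i$ updates with peers $J$ at price $q$. Then
$$\mathcal L_q=\sum_i\mathbb E_{J\sim W_i}(Q_{i,J,q}-I).$$

Grow a random list of customers, with repetitions allowed. Start with one uniformly random customer. At step $n=1,2,\dots$, choose a uniformly random position in the list and let $i$ be the customer there. Draw $J\sim W_i$ and append its entries in uniformly random order. The resulting list $\mathcal I_n$ has length $b_n$.

Let $O^1_q(x)$ be the purchase probability at price $q$ for the pair $(i,J)$ of step 1. For $n\ge2$, let $O^n_q=Q_{i,J,q}$ if the position chosen at step $n$ is the first occurrence of $i$ in the list, and let $O_q^n=I$ otherwise. For $w=(q_1,\dots,q_n)$, put
$$G_w=O^n_{q_1}O^{n-1}_{q_2}\cdots O^1_{q_n}.$$
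This function takes values in $[0,1]$ and depends only on the states of customers in $\mathcal I_n$.

*Proof of Lemma 2.1.* We show that $\lambda_w=\mathbb EG_w$. This is clear for $n=1$. Customers outside $\mathcal I_n$ contribute nothing to $\mathcal L_qG_w$, and each customer in $\mathcal I_n$ has exactly one first occurrence. Hence
$$\mathcal L_qG_w=b_n\,\mathbb E[G_{qw}-G_w\mid\text{the first $n$ steps}].$$
Taking expectations gives the recursion (2). ∎

We record two consequences. First, condition on the chosen positions. By induction, each entry of $\mathcal I_n$ then has law $\frac1m\mathbf 1^\top P^j$ for some $j\le n$. So the probabilities $\pi_i=\mathbb P(i\in\mathcal I_n)$ satisfy $\pi_i\le b_n\rho_n$ and $\sum_i\pi_i\le b_n$. Therefore
$$\sum_i\pi_i^2\le b_n^2\rho_n. \tag{10}$$

Second, define the mixed difference
$$d^\ell_w=\sum_{e\in\{0,1\}^n,\ e\le\ell}(-1)^{|e|}\lambda_{[w]_{\ell-e}}.$$
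It is the expectation of a product like $G_w$. The $j$th factor is now $O_{[q_j]_{\ell_j}}-O_{[q_j]_{\ell_j-1}}$ if $\ell_j\ge1$, and $O_{[q_j]_0}$ if $\ell_j=0$. By Assumption 1, this factor has supremum norm, or induced operator norm, at most $\Lambda2^{-\ell_j}$. The product still depends only on customers in $\mathcal I_n$. Telescoping in each factor gives
$$\lambda_w=\sum_\ell d_w^\ell,\qquad \|d_w^\ell\|_\infty\le\Lambda^n2^{-|\ell|},\qquad |d_w^\ell(x)-d_w^\ell(x')|\le2\Lambda^n2^{-|\ell|}\pi_i, \tag{11}$$
where $x$ and $x'$ differ only at $i$. We will also use $\sum_\ell2^{-|\ell|/2}=(1-2^{-1/2})^{-n}\le4^n$.

### A.2 Proof of Lemma 2.2

Under any policy,
$$M^f_t=f(X_t)-f(x^0)-\int_0^t\mathcal L_{p_s}f(X_s)\,ds$$
is a martingale, and it is linear in $f$. Suppose that changing the state of $i$ changes $f$ by at most $a_i$. Then the predictable quadratic variation is at most $T\sum_ia_i^2$, so Doob's inequality gives $\mathbb E\sup_t|M^f_t|^2\le4T\sum_ia_i^2$.

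Fix $n$ and $\ell$. The dyadic cells are nested, so there are at most $2^{|\ell|}$ distinct functions $d^\ell_w$. Bound the maximum over them by the square root of the sum of squares. Then (10) and (11) give
$$\mathbb E\sup_{|w|=n}\sup_t|M_t^{d^\ell_w}|\le4\Lambda^n2^{-|\ell|/2}b_n\sqrt{T\rho_n}.$$
Summing over $\ell$ and $n\le k$ shows that $\zeta=\sup_{|w|\le k}\sup_t|M^{\lambda_w}_t|$ satisfies $\mathbb E\zeta\le C^k\sqrt{\rho_k}$.

For $|w|=n\le k$, identity (2) and variation of constants give
$$\lambda_w(X_t)=e^{-b_nt}\lambda_w(x^0)+\int_0^tb_ne^{-b_n(t-s)}\lambda_{p_sw}(X_s)\,ds+E_w(t), \tag{12}$$
where
$$E_w(t)=M_t^{\lambda_w}-\int_0^tb_ne^{-b_n(t-s)}M_s^{\lambda_w}\,ds,\qquad |E_w(t)|\le2\zeta.$$
This holds pathwise for all such words at once. We may therefore apply it to words built from the realized prices.

Start with $w=(p_t)$ and apply (12) successively at lengths $1,\dots,k$. The terms containing $x^0$ add up to $y_k(t,p)$. The errors add up to at most $\xi_k=2k\zeta$, because each integral kernel has mass at most one. What remains is an integral of coefficients of length $k+1$. These lie in $[0,1]$ and have total weight $\mathbb P(|w(t,p)|>k)$.

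Since $b_n\le(1+r)n$, the length of the word is dominated by a Yule process of rate $1+r$ started from one individual. That process is geometric at time $t$, and exceeds $k$ with probability $(1-e^{-(1+r)t})^k\le e^{-\gamma k}$. This proves (4).

The revenue bound follows from $\mathbb E\,\mathrm{Rev}=m\,\mathbb E\int_0^Tp_t\lambda_{p_t}(X_t)\,dt$. The comparison of benchmarks follows because $mR_k(p)\le V^{\rm det}_k$ on every realization and every deterministic path is a policy. ∎

## B Upper Bound Proofs

### B.1 Step 1: Proof of Lemma 4.1 and Lemma 4.2

*Proof of Lemma 4.1.* Let $w=(q_1,\dots,q_n)$. Put $U_q=e^{h\mathcal L_q}$ and $\bar U_q=h^{-1}\int_0^he^{s\mathcal L_q}ds$. Let $\Sigma_0$ be the chronological product of the $U$'s over all slots before the probe for $w$. For $1\le j<n$, let $\Sigma_j$ be the product over one copy of $\Pi_{(q_{j+1},\dots,q_n)}$. The Markov property and (6) give
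$$h^{n-1}\mathbb E\hat\theta_w=\big(\Sigma_0\,\Xi_1\cdots\Xi_{n-1}\,\bar U_{q_n}\lambda_{q_n}\big)(x^0),\qquad \Xi_j=I-2\Sigma_j+\Sigma_j^2U_{q_j}. \tag{13}$$

Expand each operator as a power series in the noncommuting matrices $\mathcal L_q$. The series converge absolutely, since the state space is finite. Write $F\preceq f(z)$ if, in each degree, the absolute coefficients of $F$ sum to at most the corresponding coefficient of $f$. This relation is preserved under products.

Put $a=2N^2h$. A product of at most $N$ factors $U$ or $\bar U$ is $\preceq e^{Nhz}$, and hence $\preceq e^{az}$. The operator $\Xi_j$ has no constant term. Its linear term is exactly $h\mathcal L_{q_j}$, because the linear terms of $\Sigma_j$ cancel. In degree $i\ge2$, its absolute coefficients sum to at most
$$\frac{3(Nh)^i}{i!}\le \frac{h\,a^{i-1}}{(i-1)!}.$$
So $\Xi_j\preceq hze^{az}$, and the operator in (13) is $\preceq(hz)^{n-1}e^{naz}$. Its term of degree $n-1$ contributes exactly $h^{n-1}\theta_w$.

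By (2) and Lemma 2.1, a monomial of degree $i$ applied to $\lambda_{q_n}$ has supremum norm at most $2^iB_{i+1}$. Also,
$$B_{n+j}/B_n\le(1+r)^j\,n(n+1)\cdots(n+j-1)\le(1+r)^jn^jj!.$$
Therefore
$$|\mathbb E\hat\theta_w-\theta_w|\le\sum_{j\ge1}\frac{(na)^j}{j!}2^{n-1+j}B_{n+j}\le2^{n-1}B_n\sum_{j\ge1}\big(2(1+r)n^2a\big)^j.$$
For large $A$ the ratio of this geometric series is at most $1/2$. The bound is then at most $2^{n+2}(1+r)n^2N^2hB_n\le B_nC^kh$. ∎

*Proof of Lemma 4.2.* The variable $Y_s$ is the average of $\lambda_{p_t}(X_t)$ over slot $s$, plus a martingale increment of variance at most $1/(mh)$. Let $\bar y_s$ be the average of $y_{2k}(t,p)$ over the slot. It is deterministic, because the exploration schedule is. Applying (4) at depth $2k$, with $t\le Nh$, gives
$$\mathbb E|Y_s-\bar y_s|\le(mh)^{-1/2}+C^{2k}\sqrt{\rho_{2k}}+\big((1+r)Nh\big)^{2k}.$$
We have $1/m\le\rho_{2k}\le h^{4k}$. For large $A$ we also have $C^2h\le1$ and $(1+r)^2N^2h\le1$. Each of the three terms is then at most $h^k$, so $\mathbb E|Y_s-\mathbb EY_s|\le6h^k$. By (7),
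$$\mathbb E|\hat\theta_w-\mathbb E\hat\theta_w|\le 4^{n-1}h^{1-n}\cdot6h^k\le6\cdot4^kh.\qquad∎$$

### B.2 Step 2: Proof of Lemma 4.3

Since $b_n$ increases with $n$, the coefficient of $\hat\theta_{w_E}$ in (8) is at most $1/B_{|w_E|}$. Lemmas 4.1 and 4.2 therefore give $\mathbb E|\hat\lambda_v-\lambda_v(x^0)|\le C^kh$ for every $v\in\mathcal W$.

By (5) and (11), every word of length at most $k$ satisfies
$$\sum_{|\ell|>H}\|d^\ell_w\|_\infty\le(4\Lambda)^k2^{-H/2}\le4^{-k}.$$
The sum (9) has at most $2^{H+2k}$ terms. Hence
$$\sup_{|w|\le k}|\tilde\lambda_w-\lambda_w(x^0)|\le4^{-k}+2^{H+2k}\sum_{v\in\mathcal W}|\hat\lambda_v-\lambda_v(x^0)|.$$
The last term has expectation at most $C^kh$, with $C$ independent of $A$. This is at most $4^{-k}$ for large $A$. ∎

### B.3 Step 3: Proof of Lemma 4.4

Times $t\le\varepsilon$ contribute at most $\bar p\varepsilon$ to the difference. For $t>\varepsilon$, build $w(t,u)$ and $w(t,u')$ from the same jump times. The words agree unless there is a jump in $[0,\varepsilon]$. The probability that such a jump occurs and the final length is at most $k$ is at most $b_k\varepsilon$. So $|y_k(t,u)-y_k(t,u')|\le b_k\varepsilon$, and integration gives the claim. ∎

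### B.4 Step 4: Proof of Theorem 4.1

Lemma 4.3 gives $\mathbb E\sup_u|\hat R(u)-R_k(u)|\le2\bar pT4^{-k}$. The posted path $p$ agrees with $\hat u$ after time $Nh\le4^{-k}$. By the choice of $\hat u$ and Lemma 4.4,
$$V_k^{\rm det}-m\,\mathbb ER_k(p)\le1+m\bar p\,(4T+1+Tb_k)\,4^{-k}.$$
By Lemma 2.2, the regret exceeds the left side by at most $2m\bar pT(C^k\sqrt{\rho_k}+e^{-\gamma k})$. Since $\gamma<1$ and $1/m\le\rho_k\le h^{4k}$, every term is at most $Cme^{-\gamma k}$.

For the second statement, the stated $k$ satisfies $2k\le\sqrt{\log m}$ and $m^{-\kappa}\le e^{-4Ak^2}$, so the first statement applies. ∎

## C Lower Bound Proofs

When a construction has a customer consult one peer, the tuple $J$ repeats that peer $r$ times.

### C.1 Step 1: Proof of Lemma 5.1

Choose $q\in\mathcal P$ with $0<q<\bar p$, and put
$$\psi_+(p)=\min(L,1/\bar p)\max(p-q,0),\qquad\psi_-=1-\psi_+.$$
Both markets run the rumor. In market $\pm$, customer $i$ draws an independent uniform variable $U_i\in[0,1]$ at time $t_i$, and becomes *interested* if $U_i\le\psi_\pm(p_{t_i})$. She buys only at time $\sigma_i$, and does so exactly when she is interested. Assumption 1 holds.

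Replacing prices below $q$ by $q$ leaves the dynamics unchanged and does not reduce revenue. We may therefore assume that the algorithm's prices are at least $q$.

Run the algorithm in both markets with the same randomness. There are no sales before $\tau$. So it posts the same prices $u_t$ in both markets up to $\tau$, and these do not depend on the $U_i$.

In market $\pm$, consider the following policy. Up to $\tau$ it posts a maximizer of $\psi_\pm$, namely $\bar p$ or $q$. Afterward it posts the price from the algorithm's run, which it can compute from past random draws. Everyone who is interested in the algorithm's run is also interested under this policy. Every sale after $\tau$ is thus retained at the same price, and a sale at $\tau$ loses at most $\bar p$.

The policy also gains at least $q$ from each customer counted in $Z$ who has $\psi_\pm(u_{t_i})<U_i\le\max\psi_\pm$. The lengths of these two intervals add up to $\psi_+(\bar p)$. Hence the two regrets add up to at least $q\,\psi_+(\bar p)\,\mathbb EZ-2\bar p$. ∎

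### C.2 Step 2: Proof of Theorem 5.1 and Theorem 5.2

*Proof of Theorem 5.1.* Let $k=2^D$ lie in $[\sqrt{\log m},2\sqrt{\log m})$, and let $M=\lfloor m/(D+1)\rfloor$. For large $m$ we have $4\le k\le M$.

Label customers $(\ell,j)$, with layer $0\le\ell\le D$ and $j\in\mathbb Z_M$. For $\ell\ge1$, customer $(\ell,j)$ consults $(\ell-1,j)$ or $(\ell-1,j+2^{\ell-1})$ with equal probability. Customer $(0,j)$ consults $(D,j)$, and leftover customers consult themselves. The matrix $P$ is doubly stochastic.

Layer $0$ is informed from the start. A customer in a higher layer becomes informed once she has found each of her two peers informed. For customers in layer $D$, this moment is the decision time. No one else has a decision time.

Fix $i$ in layer $D$. She and her ancestors in layers $1,\dots,D-1$ form a binary tree of $k-1$ distinct customers. All of their clocks must ring by time $\sigma_i$. A union bound gives $\mathbb P(\tau\le\varepsilon)\le m\varepsilon^{k-1}$. With $\varepsilon=\frac12\min(1,T)\,m^{-1/(k-2)}$, it follows that
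$$\mathbb P(t_i\le\varepsilon<\tau)\ge\varepsilon/2-m\varepsilon^{k-1}\ge\varepsilon/4.$$

Inside $(T/2,T]$, give layers $\ell=1,\dots,D$ consecutive windows of lengths $T2^{-\ell-1}$. If each member of the tree consults both of her peers during her window, then $\sigma_i\le T$. The tree has $k2^{-\ell}$ members in layer $\ell$, so this event has probability at least
$$\prod_{\ell=1}^D(c\,4^{-\ell})^{k2^{-\ell}}\ge e^{-Ck}.$$
It is independent of the history up to $T/2$. Hence $\mathbb EZ\ge Me^{-Ck}\varepsilon/4\ge m\exp(-C\sqrt{\log m})$, and Lemma 5.1 applies. ∎

*Proof of Theorem 5.2.* Regret is nonnegative, so we may assume $\rho_n>1/m$. Choose $j$ and $1\le\ell\le n$ with $\sum_i(P^\ell)_{ij}=m\rho_n$. Customer $j$ becomes informed at her first ring. Any other customer becomes informed on consulting an informed peer. Decision times are the times of becoming informed, so $\tau=t_j$.

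For $i\ne j$, the event $t_i<T/3<t_j<2T/3$ has probability at least $c$. Split $(2T/3,T]$ into $\ell$ equal windows, and trace a chain backward from $i$, starting in the last window. In each window, require the current customer's clock to ring, and move to a uniformly random entry of the first tuple she consults there.

The chain is completed and ends at $j$ with probability $(1-e^{-T/(3\ell)})^\ell(P^\ell)_{ij}$, independently of the earlier event. When both events occur, $i$ is counted in $Z$. Summing over $i\ne j$ gives $\mathbb EZ\ge c_n(m\rho_n-1)$ for some $c_n\in(0,1]$. Now apply Lemma 5.1. ∎

### C.3 Step 3: Two Bass mixtures

Rescale time so that the horizon is $1$ and clocks have rate $T$. Put $k=2K-1$ and $\bar\alpha=\frac12\min(1,T)$. For $0\le l\le k$, define
$$\alpha_l^2=\frac{\bar\alpha^2}2\Big(1+\frac lk\Big),\qquad \mu_l=2^{-k}\binom kl\frac{\bar\alpha}{\alpha_l},\qquad m_l=\lfloor m\mu_l\rfloor .$$
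Market $+$ uses the even indices and market $-$ the odd ones. In each, the $\mu_l$ sum to at most $1/\sqrt2$.

Segment $l$ is a Bass market of size $m_l$ with $\alpha=\beta=\alpha_l$. It is realized as in Section 2, which is possible because $2\alpha_l\le T$. The remaining customers consult themselves and never buy. Both networks are doubly stochastic.

At price zero, the deterministic adoption curve of segment $l$ is $\tanh(\alpha_ls)$. For $s\in[0,1]$, let $F_\pm(s)=\sum_l\mu_l\tanh(\alpha_ls)$, summed over the indices of market $\pm$, and let $f_\pm=F_\pm'$. With $a=\bar\alpha/2\le1/4$, differentiation gives
$$3a/4\le f_\pm\le a,\qquad -f_\pm\le f_\pm'\le0. \tag{14}$$

**Lemma C.1.** *For $0\le s\le1$, we have $c^ks^{2k}\le f_+(s)-f_-(s)\le s^{2k}$.*

*Proof.* Put $z_j=\pi(j+\frac12)$ and $\delta=\bar\alpha^2/(2k)$. The identities
$$\tanh z=\sum_{j\ge0}\frac{2z}{z^2+z_j^2},\qquad \sum_{l=0}^k\binom kl\frac{(-1)^l}{x+ly}=\frac{k!\,y^k}{\prod_{l=0}^k(x+ly)}$$
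give
$$F_+(s)-F_-(s)=\bar\alpha\,2^{1-k}k!\,\delta^k\sum_{j\ge0}\frac{s^{2k+1}}{\prod_{l=0}^k(z_j^2+s^2\alpha_l^2)}.$$
Since $s^2\alpha_l^2\le1/4$ and $z_j^2>2$, each summand has logarithmic derivative in $[1/s,(2k+1)/s]$.

For the upper bound, use $k!\,\delta^k\le1$ and $\sum_jz_j^{-2}=1/2$. The derivative is then at most $\bar\alpha(2k+1)2^{-k}s^{2k}\le s^{2k}$. For the lower bound, keep only $j=0$, and use $z_0^2+1/4<3$ and $k!\,\delta^k\ge(\bar\alpha^2/(2e))^k$. ∎

For a price path $u$, define
$$s_t=\int_0^te^{-u_{t'}}dt'\le t,\qquad v_t^\pm=e^{-u_t}f_\pm(s_t),\qquad\Phi_\pm(u)=\int_0^1u_tv^\pm_t\,dt.$$
Here $v^\pm$ and $\Phi_\pm$ are the deterministic selling rate and revenue per customer. As in the single-segment model of [1], the optimal selling rate is constant.

**Lemma C.2.** *There are numbers $x_\pm$ with $x_+-x_-\ge c^k$, and paths $u^\pm$ with values in $[1,2]$, such that every path $u$ satisfies*
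$$\Phi_\pm(u^\pm)-\Phi_\pm(u)\ge\int_0^1(v_t^\pm-x_\pm)^2dt.$$

*Proof.* Let $g_\pm=f_\pm\circ F_\pm^{-1}$. By (14), its domain contains $[0,3a/4]$ and $-1\le g_\pm'\le0$. So the equation $g_\pm(x)=ex$ has a unique root $x_\pm$, which lies in $[a/4,a/e]$.

Drop the sign, and put $Y=\int_0^1v_t\,dt$. Since $u_t=\log g(F(s_t))-\log v_t$ and $\frac{d}{dt}F(s_t)=v_t$,
$$\Phi(u)=\int_0^Y\log g-\int_0^1v_t\log v_t\,dt.$$
The function $g$ is nonincreasing, and $v\log v$ has second derivative at least $2$ on $(0,a]$. Hence
$$\int_0^Y\log g\le\int_0^x\log g+(Y-x)\log(ex),$$
$$v\log v\ge x\log x+(v-x)\log(ex)+(v-x)^2.$$
It follows that $\Phi(u)\le\int_0^x\log g-x\log x-\int_0^1(v_t-x)^2dt$. The path $1+\log\big(g(xt)/g(x)\big)$ has $v_t\equiv x$ and attains equality. By (14), it takes values in $[1,2]$.

It remains to separate the roots. Let $s=F_-^{-1}(x_-)\ge x_-/a\ge1/4$. Since $F_+\ge F_-$ and $f_+$ is nonincreasing, Lemma C.1 gives
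$$g_+(x_-)\ge f_+(s)\ge ex_-+(c/16)^k.$$
The derivative of $g_+(x)-ex$ lies in $[-4,0)$. Therefore $x_+-x_-\ge(c/16)^k/4$. ∎

### C.4 Step 4: Proof of Theorem 5.3

Consider any policy, and define $s_t$ from its realized prices. Let $d_l(t)$ count the adopters in a nonempty segment $l$. Its intensity is $e^{-p_t}m_l\alpha_l(1-d_l^2/m_l^2)$. The function $m_l\tanh(\alpha_ls_t)$ solves the corresponding differential equation, whose Lipschitz constant is at most $1$. The inequalities of Gronwall and Doob give
$$\mathbb E\sup_t|d_l(t)-m_l\tanh(\alpha_ls_t)|^2\le4e^2m_l.$$

Write the total sales intensity as $e^{-p_t}\Theta_t$. Sum over segments, allow a rounding error of one for each, and apply Cauchy–Schwarz. Since $K\le m$, this gives
$$\mathbb E_\pm\big(\Theta_t-mf_\pm(s_t)\big)^2\le CKm. \tag{15}$$
In particular, $|\mathbb E_\pm\mathrm{Rev}-m\mathbb E_\pm\Phi_\pm(p)|\le C\sqrt{Km}$. Apply this to the algorithm and to $u^\pm$. By Lemma C.2, for every $\varepsilon\le1$,
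$$\mathrm{Regret}_\pm\ge m\,\mathbb E_\pm D_\pm-C\sqrt{Km},\qquad D_\pm=\int_0^\varepsilon(v_t^\pm-x_\pm)^2dt. \tag{16}$$

Let $\mathbb P_\pm$ be the law of the algorithm's random seed and observations on $[0,\varepsilon]$. Let $\mathbb Q$ be their law when sales have intensity $me^{-p_t}f_+(s_t)$. We use two standard facts about counting processes [6]:

- The intensity with respect to a smaller filtration is the conditional expectation of the intensity with respect to a larger one.
- Suppose two laws have bounded intensities $\nu,\nu'$ with respect to the observed history, and $\nu'$ is bounded away from zero. Then their Kullback–Leibler divergence is $\mathbb E\int(\nu\log(\nu/\nu')-\nu+\nu')\,dt$, with the expectation under the first law.

The integrand is at most $(\nu-\nu')^2/\nu'$. Jensen's inequality, (14), (15) and Lemma C.1 therefore give
$$\mathrm{KL}(\mathbb P_\pm\,\|\,\mathbb Q)\le\frac Cm\int_0^\varepsilon\mathbb E_\pm\big(\Theta_t-mf_+(s_t)\big)^2dt\le C\big(K\varepsilon+m\varepsilon^{4k+1}\big).$$

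Take $\varepsilon=\varepsilon_0K^{-1}m^{-1/(4k+1)}$, and put $\eta=x_+-x_-\ge c^k$. If the constant $\varepsilon_0$ is small enough, Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. We may also arrange that $\varepsilon^{2k}\le\eta/2$.

For any one price path, Lemma C.1 then gives $|v_t^+-v_t^-|\le\eta/2$ on $[0,\varepsilon]$. Hence $D_++D_-\ge\varepsilon\eta^2/8$ on every observed history. Integrating against the minimum of $\mathbb P_+$ and $\mathbb P_-$, which has mass at least $1/2$, gives
$$\mathbb E_+D_++\mathbb E_-D_-\ge\varepsilon\eta^2/16\ge c^Km^{-1/(8K-3)}.$$
Together with (16), this proves the theorem. ∎
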